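# A Short Proof of Block-wise Identifiability for Coarse and Fine Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. state that the coarse and fine latent variables of a nonlinearly mixed time series are block-wise identifiable. We give a two-step proof. The setting consists of two independent Markov chains, a smooth invertible mixing, positive densities, a linear independence condition on the fine transition, and coarse noise that vanishes at some step and is active at some step. We make the last property precise and show by example that neither half of it can be dropped. The proof compares one-step forecasts from different states: their null sets identify the coarse block, and their likelihood ratios identify the fine block. It needs no case analysis, Jacobian determinant, or conditional independence of coordinates. The learned model must match the observed distribution and have a continuous positive fine transition density, but it need not be sparse.

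## 1 Introduction

Many time series are driven by factors that change at different rates. The COFE model of Zhou et al. separates a fine block, which receives noise at every step, from a coarse block, whose noise is sparse. Their Theorem 1 asserts that a model fitting the data recovers each block up to an invertible map.

One line of work obtains such results from changes in distribution. Kong et al. [2022] and Li et al. [2023] write a change-of-variables formula in each of several domains, differentiate its logarithm, and solve a linear system for entries of a Jacobian. Yao et al. [2022] let the previous latent state play the part of the domain. The proof sketched by Zhou et al. belongs to this line. It reduces several causal structures to one and then shows that one off-diagonal Jacobian block vanishes. Identifying both latent blocks requires the other off-diagonal block to vanish as well.

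A second line uses invariance. Von Kügelgen et al. [2021] identify content shared by two views when the learned model also holds it fixed. Shen et al. [2025] treat static content in video, and Huang et al. [2026] treat slowly changing actions. Cai et al. [2025] identify two temporal blocks using interventions and a minimality constraint.

Our proof rests on one observation: *changing the fine state reweights the possible futures without changing which futures are possible.* Since a noise-free step ties the possible futures to the coarse state, null sets identify the coarse block. The weights then identify the fine block. A single identity, Equation (4), supplies both steps.

The first step is a null-set version of the invariance argument of von Kügelgen et al. The second is an integrated form of the linear system of Li et al. [2023]. Likelihood ratios are classical in the theory of sufficiency [Halmos and Savage, 1949], and Hyvärinen et al. [2019] and Sasaki and Takenouchi [2021] use them to recover latent variables. Gao and Sick [2026] also compare transition laws from two predecessors, for conditionally Gaussian innovations. Our contribution is to obtain both blocks from the same comparison.

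The version of Zhou et al. available to us lacks its appendix and the drawing in its Figure 2. We therefore read the model from their Sections 2–4 and compare our proof with their sketch. Appendix A treats two other possible readings.

## 2 Preliminaries

Write $s_t\in\mathbb R^{n_s}$ and $c_t\in\mathbb R^{n_c}$ for the fine and coarse variables $\mathbf z^s_t$ and $\mathbf z^c_t$. The data are generated by

$$x_t=g(s_t,c_t),\qquad s_t=f^s_t(\epsilon^s_t,s_{t-1}),\qquad c_t=f^c_t(\epsilon^c_t,c_{t-1}). \tag{1}$$

The two noise terms are independent of each other and of the past, and the transition functions are continuously differentiable in the state. Let $p_t(\cdot\mid u)$ be the density of $f^s_t(\epsilon^s_t,u)$, and let $Q_t(c)$ be the law of $f^c_t(\epsilon^c_t,c)$.

**Coarse dynamics.** Section 3.3 of Zhou et al. distinguishes the coarse block by its noise, which is zero at some steps and active at others. We formalize this for the true process as follows.

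- **(Q) Quiet step.** At some step $t$, we have $\epsilon^c_t=0$ with positive probability, and for every $c$ the point $\varphi(c):=f^c_t(0,c)$ is the only atom of $Q_t(c)$.
- **(N) Noisy step.** At some step $t$, the interiors of the supports of the laws $Q_t(c)$, $c\in\mathbb R^{n_c}$, have a dense union.

Any step with zero coarse noise satisfies (Q), whether or not $\varphi$ is injective. Any step with a full-support transition, such as a Gaussian one, satisfies (N). So does any step with continuous transition densities, because the open set where some such density is positive contains $c_t$ almost surely, and is thus dense by A1 below. A step that randomly either holds the state or adds Gaussian noise satisfies both conditions.

**The learned model.** Hats denote a second model of the form (1), with the same block dimensions. As is usual when working with the Jacobian between two representations, $g$ and $\hat g$ are diffeomorphisms onto the same manifold $\mathcal X$. Thus $(s,c)=g^{-1}(x)$ and $(\hat s,\hat c)=\hat g^{-1}(x)$ are two coordinate systems on $\mathcal X$. They are related by $h=g^{-1}\circ\hat g$, whose Jacobian is

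$$\mathbf J_h=\begin{bmatrix}\partial s/\partial\hat s&\mathbf B\\ \mathbf C&\partial c/\partial\hat c\end{bmatrix},\qquad \mathbf B=\frac{\partial s}{\partial\hat c},\quad \mathbf C=\frac{\partial c}{\partial\hat s}. \tag{2}$$

The learned model *matches the data* if it gives each pair $(x_{t-1},x_t)$ the true joint law.

## 3 Approach

Throughout this section we assume that the learned model matches the data and that A1 of Theorem 1 holds.

### 3.1 One Forecast in Two Coordinate Systems

Let $F_t(x)$ be the law on $\mathcal X$ of one step of (1) started at $x$. In true coordinates,

$$F_t(x)=p_t(s\mid s(x))\,ds\ \otimes\ Q_t(c(x)). \tag{3}$$

Define $\hat F_t(x)$ in the same way from the learned model.

Then $F_t(x)=\hat F_t(x)$ for *every* $x$. Indeed, for bounded continuous $\psi$, both $\int\psi\,dF_t(x)$ and $\int\psi\,d\hat F_t(x)$ are versions of $\mathbb E[\psi(x_t)\mid x_{t-1}=x]$. Both are continuous in $x$ by dominated convergence. Since $x_{t-1}$ has full support, they agree everywhere.

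### 3.2 The Reweighting Identity

If $c(x)=c(x_0)$, the two forecasts share the second factor in (3), so

$$F_t(x)(dy)=\frac{p_t(s(y)\mid s(x))}{p_t(s(y)\mid s(x_0))}\;F_t(x_0)(dy). \tag{4}$$

By Section 3.1, if $\hat c(x)=\hat c(x_0)$, the same identity holds with $\hat p_t$ and $\hat s$ in place of $p_t$ and $s$. We call this the *learned form* of (4). In both forms the weight is continuous and strictly positive.

## 4 Theoretical Analysis

**Definition 1 (Block-wise Identifiability).** *The two blocks are identified if there are invertible maps $h_s$ of $\mathbb R^{n_s}$ and $h_c$ of $\mathbb R^{n_c}$ with $s=h_s(\hat s)$ and $c=h_c(\hat c)$ on $\mathcal X$.*

**Theorem 1 (Identification of the Fine and Coarse Blocks).** *Let the data follow the process of Section 2, including (Q) and (N). Assume the following at every step $t$.*

- *A1 (Smooth, Positive Density): The latent state $(s_t,c_t)$ has a positive density, and $p_t(\cdot\mid u)$ is smooth and positive for every $u$. The learned densities $\hat p_t(\cdot\mid\hat u)$ are continuous and positive.*
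- *A3 (Linear Independence): For every $s$ there are $u_0,\dots,u_{n_s}$ such that the vectors*
$$\nabla_s\log p_t(s\mid u_j)-\nabla_s\log p_t(s\mid u_0),\qquad j=1,\dots,n_s,$$
*are linearly independent.*

*Then every learned model that matches the data identifies both blocks.*

The labels follow Zhou et al. Their A2, conditional independence of the fine coordinates, is not needed. When it holds, the gradient in A3 is their vector $\mathbf v$.

**Proof Sketch:** The positivity of the weight in (4) gives $\mathbf C=0$. The value of the weight gives $\mathbf B=0$.

**Proof.**

*Step 1: null sets identify the coarse block.* Let $t$ be the quiet step. Fix $\hat c$ and let $\hat s$ vary. By the learned form of (4), the resulting forecasts $F_t(x)$ all have the same null sets. Their coarse marginals $Q_t(c(x))$ therefore have the same atom. So $\varphi(c)$ does not depend on $\hat s$, which gives $D\varphi(c)\,\mathbf C=0$.

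The matrix $D\varphi$ is invertible on a dense set. Otherwise it would be singular on a nonempty open set $U$. Then $\varphi(U)$ would be Lebesgue-null, by Sard's theorem that the critical values of a $C^1$ map $\mathbb R^n\to\mathbb R^n$ form a null set. But $c_t\in\varphi(U)$ with positive probability, contradicting A1. (If the quiet step simply holds the state, $D\varphi=I$ and this paragraph is unnecessary.)

By continuity, $\mathbf C=0$ everywhere. Hence $\mathbf J_h$ is block triangular, and so is its inverse, which means $\partial\hat c/\partial s=0$. Thus $c$ and $\hat c$ are functions of each other.

*Step 2: likelihood ratios identify the fine block.* Let $t$ be the noisy step. Take $y\in\mathcal X$ with $c(y)$ in the interior of the support of some $Q_t(c_0)$. By (N), such points are dense. Choose $u_0,\dots,u_{n_s}$ by A3 at $s(y)$, and put $x_j=g(u_j,c_0)$ and $\hat u_j=\hat s(x_j)$.

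The points $x_j$ share their value of $c$, so by Step 1 they share their value of $\hat c$. Both forms of (4) apply, giving two continuous densities of $F_t(x_j)$ with respect to $F_t(x_0)$. These must agree on the support of $F_t(x_0)$, which by (3) contains a neighborhood of $y$. On that neighborhood,

$$\frac{p_t(s\mid u_j)}{p_t(s\mid u_0)}=\frac{\hat p_t(\hat s\mid\hat u_j)}{\hat p_t(\hat s\mid\hat u_0)},\qquad j=1,\dots,n_s. \tag{5}$$

By A3 and the inverse function theorem, the left sides determine $s$ near $s(y)$. The right sides depend only on $\hat s$. Hence $\mathbf B=0$ at $y$, and by continuity $\mathbf B=0$ everywhere.

It follows that $h(\hat s,\hat c)=(h_s(\hat s),h_c(\hat c))$. Since $h$ is a bijection, so are $h_s$ and $h_c$. ∎

**Implication of the result:** The learned model is never assumed to satisfy (Q), (N) or A3, or to know when the coarse state changes. With known block dimensions, an exact fit with a continuous positive fine transition density already separates the blocks. Step 1 also justifies using the unobserved $u=s_{t-1}$ as a domain index: changing it while holding the true coarse state fixed leaves the learned coarse state fixed.

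## 5 Ablation of the Assumptions

Zhou et al. convey (Q) and (N) through their description of the process and do not list them among A1–A3. The examples below show that A1–A3 alone do not suffice. They use the measure-preserving rotations of Hyvärinen and Pajunen [1999].

Let $R(\theta)$ be the planar rotation through the angle $\theta$, and let $s_t=s_{t-1}/2+\epsilon^s_t$, with standard Gaussian initial state and noise. The vectors in A3 are $(u_j-u_0)/2$, and A1–A3 hold in both examples.

### 5.1 Removing the Quiet Step

Take $n_s=1$, and let the $c_t$ be independent standard Gaussian vectors in $\mathbb R^2$. Then (N) holds. Put $\hat s=s$ and $\hat c=R(s)c$. Given the whole fine path, the $\hat c_t$ are again independent standard Gaussians, so the learned model matches the data. Yet $c=R(-\hat s)\hat c$ is not a function of $\hat c$. Here $\mathbf B=0$, so that conclusion alone does not identify the coarse block.

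### 5.2 Removing the Noisy Step

Take $n_s=2$, and let $c_t=c_1\sim\mathcal N(0,1)$ for all $t$. Then (Q) holds. Put $\hat c=c$ and $\hat s=R(c)s$. The law of the fine path is rotation invariant, so the learned model again matches the data. Yet $s=R(-\hat c)\hat s$ is not a function of $\hat s$.

### 5.3 Removing the Condition on the Learned Density

If the learned fine transition were unrestricted and $n_s=n_c$, the learned model could simply exchange the two blocks. The condition in A1 reflects Equation (7) of Zhou et al., which models the fine transition as an invertible transformation of Gaussian noise.

## 6 Summary

We have proved block-wise identifiability for the coarse and fine model under A1 and A3, with sparse coarse noise formalized by (Q) and (N). One reweighting identity carries the argument. At a quiet step its positivity identifies the coarse block, and at a noisy step its value identifies the fine block.

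## Appendix A: Two Other Readings of the Model

Theorem 1 does not depend on this appendix.

**A.1 Coarse coordinates with different frequencies.** Suppose that at each step every coarse coordinate, independently of the others, is either held or redrawn from an everywhere positive density. The holding probability may depend on the step and the coordinate. Suppose also that each coordinate may be held at some step and may be redrawn at some step. Then Theorem 1 holds with this condition in place of (Q) and (N).

In Step 1, use the $i$-th coarse marginal at a step where coordinate $i$ may be held. Its only atom is $c_i$, so $c_i$ does not depend on $\hat s$. Hence $\mathbf C=0$, and $(\hat s,c)$ is a coordinate system on $\mathcal X$.

In Step 2, take any $y$ and $i$, put $c_0=c(y)$, and use a step where coordinate $i$ may be redrawn. The support of $Q_t(c_0)$ contains the line through $c_0$ in direction $i$, so (5) holds whenever $c$ lies on that line. As before, $\partial s/\partial c_i=0$ at $y$ with $\hat s$ fixed. This holds for every $i$ and $y$, so $\mathbf B=0$.

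**A.2 An observed domain index.** The sketch of Zhou et al. may also be read as giving $u$ to both models. Suppose they agree on the law of $x$ given $u$, and that this law is $p(s\mid u)\,ds\otimes\mu$ in true coordinates and $\hat p(\hat s\mid u)\,d\hat s\otimes\hat\mu$ in learned coordinates. Here $\mu$ and $\hat\mu$ do not depend on $u$, the law $\mu$ has full support, and the fine densities satisfy A1 and A3.

Comparing the laws for $u_j$ and $u_0$ gives (5) on all of $\mathcal X$, with $\hat u_j=u_j$. So Step 2 alone yields $\mathbf B=0$, the conclusion displayed in their Equation (16), without a quiet step. Inverting the triangular Jacobian shows that $s$ and $\hat s$ are functions of each other. This is the subspace identification theorem of Li et al. [2023], without conditional independence of coordinates. The example in Section 5.1 shows that these assumptions alone do not identify the coarse block.
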